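# Tracking an unobservable traffic shock under conservative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately a road section can be estimated while it contains a shock. The model is the nonlinear cell transmission model on a homogeneous stretch with at most one shock. Boundary flows are bounded away from zero and from capacity, the noise is small, Gaussian and conserves vehicles, and a flow and density detector is placed every $s$ cells. Suppose that, after a warm-up period, the shock stays inside a section and clear of its detectors for $T\ge 2\sqrt s$ steps with high probability. With $L$ detectors on each side and noise level $\sigma$, the smallest achievable error in the change of the section's vehicle count is of order
$$\sigma\left(T/L+\sqrt s\,\log(2+T/\sqrt s)\right)^{1/2},$$
up to an additive constant. The lower bound holds for all estimators. The squared error thus grows linearly in time for a fixed number of detectors, and only logarithmically when enough are fused. The bound is attained by a filter with one-hop communication and $O(s\log 2L)$ operations per agent and step. The filter is not given the modes. For shocks that enter a section after the warm-up, it also recovers the shock position, with no condition on residence times.

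## I. Introduction

A road section that holds the tail of a queue is unobservable. Information travels into the shock from both sides, so the detectors cannot see where it is. Three questions follow: (*i*) how fast the estimation error must grow in such a section; (*ii*) how much accuracy is lost by using nearby detectors only; and (*iii*) whether the best accuracy is available to a scalable filter that does not know the traffic modes. This article answers them for a stretch with at most one shock and small, vehicle-conserving noise.

Scalable filters usually restrict each agent to a small part of the state and of the data [1]–[3]. The starting point of this work is the filter of Sun and Work [1], which is built on the switching mode model [4] and was followed by an analysis for networks [5]. They prove that the mean error converges in observable modes. In unobservable modes their bound on the mean error is at least the diameter of the physical state space, and their switching result needs a minimum residence time in observable modes. The loss relative to a central estimator is not quantified. A recent guarantee for distributed traffic estimation assumes collective observability and small errors [6].

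A second line of work uses cumulative vehicle counts. Newell [7] expressed the count inside a section as the minimum of a freeflow and a congested prediction. Stochastic [8] and optimization-based [9] treatments allow for detector errors. These errors accumulate, which is known as cumulative drift, and one remedy is to add travel time data [10]. Averaging detector data along characteristics goes back at least to Treiber and Helbing [11]. To our knowledge, the smallest drift achievable with fixed detectors has not been determined.

Logarithmic uncertainty has appeared in other settings. Replica calculations for homogeneous, everywhere monitored conservation laws give posterior correlations that correspond to a logarithmic variance of the mass in an interval [12], [13]. Estimation from relative measurements on planar grids also has logarithmic variance [14]. These works do not treat a shock between sparse detectors.

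The contribution of this article consists of three results, all under assumptions (A1)–(A3) of Section II and after a warm-up period. Put
$$V(T,L)=\frac TL+\sqrt s\,\log\Big(2+\frac T{\sqrt s}\Big).\tag{1}$$

1. A *multiscale relay filter* (Section III) estimates the change of the vehicle count over an unobservable interval of length $T$ with error $O(1+\sigma\sqrt{V(T,L)})$ (Section IV-B).
2. The filter reconstructs the count profile and the shock position under switches among observable and unobservable modes, provided that the current unobservable interval began after the warm-up (Section IV-C). If $L\ge (T+s)/\sqrt s$ detectors are available on each side, the position error is $O(s^{1/4}\sqrt{\log 2L})$ cells in a section of $s$ cells.
3. Suppose that the shock stays clear of the detectors for $T\ge2\sqrt s$ steps with high probability. Then no estimator limited to $L$ detectors on one side has count error of smaller order than $\sigma\sqrt{V(T,L)}$, even when the initial state and nominal boundary flows are deterministic and known (Section IV-D).

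Unlike in [1], the true system here is nonlinear, and the bounds concern the realized error rather than its mean. The setting is also narrower in three respects. The model noise perturbs flows and does not create vehicles, the detectors report flow as well as density, and discharge at capacity (the congestion–freeflow mode) does not occur inside the stretch.

## II. Stochastic macroscopic traffic modeling

### A. Cell transmission model

Consider cells $1,\dots,n$ with $n=(J+1)s$. Interface $l\in\{0,\dots,n\}$ is the downstream edge of cell $l$, with interface $0$ the entrance. It is *interior* if $0<l<n$. Counts are measured in units of one jammed cell.

Let $a,b\in(0,1)$ be the freeflow and congested wave speeds in cells per step. The critical density is $\varrho_{\rm c}=b/(a+b)$ and the capacity is $q_{\rm m}=a\varrho_{\rm c}$. Denote by $N^l_k$ the cumulative count at interface $l$ and time $k$, so that the density of cell $l$ is $\rho^l_k=N^{l-1}_k-N^l_k$. The *cell transmission model* (CTM) [15] with flow noise is
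$$N^l_{k+1}=N^l_k+f^l_k,\qquad f^l_k=\min\{a\rho^l_k,\ b(1-\rho^{l+1}_k),\ q_{\rm m}\}+\xi^l_k\quad(0<l<n),\tag{2}$$
with boundary flows $f^0_k=d^-_k+\xi^0_k$ and $f^n_k=d^+_k+\xi^n_k$. Define the order-preserving maps
$$(\mathcal FN)^l=(1-a)N^l+aN^{l-1},\quad(\mathcal CN)^l=(1-b)N^l+b(N^{l+1}+1),\quad(\mathcal QN)^l=N^l+q_{\rm m}.$$
At interior interfaces, (2) becomes $N_{k+1}=\min\{\mathcal FN_k,\mathcal CN_k,\mathcal QN_k\}+\xi_k$.

Detector $j\in\{1,\dots,J\}$ reports
$$y^j_k=f^{js}_k+\nu^j_k,\qquad z^j_k=\rho^{js}_k+\tilde\nu^j_k .$$
All $\xi^l_k,\nu^j_k,\tilde\nu^j_k$ are independent $\mathcal N(0,\sigma^2)$ variables. The data available at time $t$ are $y_k$ for $k<t$ and $z_k$ for $k\le t$.

A detector *reads* F if $z^j_k\le\varrho_{\rm c}$, and C otherwise. Section $j$ lies between detectors $j$ and $j+1$, and reads FF, FC, CF or CC accordingly. Counting these two, it has $j$ detectors upstream and $J-j$ downstream.

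### B. Assumptions and shock position

Fix a margin $\mu>0$ and a time horizon $K\ge n$. All constants, including those in $O(\cdot)$, depend only on $a,b,\mu$. The values of $c,C>0$ may change from line to line.

- **(A1)** The nominal boundary flows satisfy $d^\pm_k\in[2\mu,q_{\rm m}-2\mu]$.
- **(A2)** $N_0=\min\{U_0,W_0\}$, where $U_0^0\le W_0^0$ and $W_0^n\le U_0^n$. The densities of $U_0$ lie in $[2\mu,\varrho_{\rm c}-2\mu]$, and those of $W_0$ lie in $[\varrho_{\rm c}+2\mu,1-2\mu]$.
- **(A3)** $s\ge s_0$ and $\sigma^2\log K\le c_0$, for a large constant $s_0$ and a small constant $c_0$.

Assumption (A2) describes freeflow followed by congestion, where either part may be empty. Assumption (A3) keeps the Gaussian fluctuations within the margin up to time $K$. The filter knows neither $N_0$ nor $d^\pm$. For the upper bounds, $d^\pm$ may depend on the noise in any way, so the stretch may be part of a larger network.

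Extend $U_0$ and $W_0$ by the two linear modes, driven by the same noise as (2):
$$\begin{aligned}U^0_k&=N^0_k,& U^l_{k+1}&=(\mathcal FU_k)^l+\xi^l_k\quad(l>0),\\ W^n_k&=N^n_k,& W^l_{k+1}&=(\mathcal CW_k)^l+\xi^l_k\quad(l<n).\end{aligned}\tag{3}$$
Put $D=U-W$. The *shock position* is $X_k=\min\{l:D^l_k\ge0\}$ when this set is nonempty. Lemma 1 shows that, outside a bounded neighborhood of $X_k$, the true density is subcritical upstream and supercritical downstream.

The reflection $N^l\mapsto N^{n-l}-l$ exchanges $a$ with $b$ and $U$ with $W$. Every statement about freeflow therefore has a mirror image in congestion. The reflection moves a density measurement to the other side of its interface, and the arguments below apply to either side.

When one section is studied, labels are shifted so that it lies between interfaces $0$ and $s$. Its upstream detectors are then numbered $0,-1,\dots$, and its vehicle count is $M_k=N^0_k-N^s_k$.

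## III. Multiscale relay filter

In freeflow, each upstream detector sees an earlier copy of the flow that enters a section. Averaging many copies suppresses measurement noise. However, distant copies say little about whether a vehicle arrived just before or just after a given instant. The filter therefore uses near detectors at the two ends of a counting interval and distant ones in its middle.

### A. Relayed flow estimates

Fix an integer range $L\ge1$ and set
$$I=\max\{0,\lfloor\log_2L\rfloor-1\},\qquad K_0=\big\lceil4(Ls+\log K)/\min\{a,b\}^2\big\rceil .$$
Flow signals are taken to be zero at negative times. Let $g$ be the convolution
$$(gx)_k=\sum_{m\ge1}a(1-a)^{m-1}x_{k-m}.$$
An agent applies $g^s$ by running $x^l_{k+1}=(1-a)x^l_k+ax^{l-1}_k$ on its $s$ cells.

For each level $i\in\{1,\dots,I\}$ and offset $\kappa\in\{0,2^i\}$, the agents relay a running sum downstream:
$$S^j=\begin{cases}y^j&\text{if }j=1\text{ or }j\equiv\kappa\pmod{2^{i+1}},\\ y^j+g^sS^{j-1}&\text{otherwise.}\end{cases}$$
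At a detector $j\ge L$, one of the two sums of level $i$ has $n_i$ terms with $2^i<n_i\le2^{i+1}\le L$. Dividing it by $n_i$ gives
$$\hat f^{(i)}=\frac1{n_i}\sum_{p=0}^{n_i-1}g^{ps}y^{j-p}.\tag{4}$$
Set $n_0=1$ and $\hat f^{(0)}=y^j$.

### B. Count estimates

Let $w_i=2^i\sqrt s$ and $\lambda_i=1-1/w_i$. For $t'\le t$ and $1\le i\le I$, define the windows
$$\Phi_i(k)=(1-\lambda_i^{k-t'})(1-\lambda_i^{t-k})\quad\text{for }t'\le k<t,$$
and $\Phi_i(k)=0$ otherwise. The inflow of a section during $[t',t)$ is estimated by
$$\hat F^-(t',t)=\sum_{k=t'}^{t-1}\Big[\hat f^{(0)}_k+\sum_{i=1}^I\Phi_i(k)\big(\hat f^{(i)}_k-\hat f^{(i-1)}_k\big)\Big].\tag{5}$$
The outflow estimate $\hat F^+(t',t)$ is the mirror image. It uses $b$ in place of $a$ and sums relayed upstream.

### C. Profile and shock estimates

Runs of equal readings are recorded from time $K_0$ on. While the upstream detector reads F, let $t_0\ge K_0$ be the start of its current run, and compute
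$$\hat U^l_{t_0}=0,\qquad\hat U^0_k=\hat F^-(t_0,k),\qquad\hat U^l_{k+1}=(\mathcal F\hat U_k)^l\quad(0<l\le s).$$
While the downstream detector reads C, let $t_1\ge K_0$ be the start of its current run, and compute
$$\hat W^l_{t_1}=s-l,\qquad\hat W^s_k=\hat F^+(t_1,k),\qquad\hat W^l_{k+1}=(\mathcal C\hat W_k)^l\quad(0\le l<s).$$

The output is $\hat N_t=\hat U_t$ when the section reads FF, and $\hat N_t=\hat W_t$ when it reads CC. When it reads FC, put $k_0=\max\{t_0,t_1\}$. Let $l_0=0$ if $t_0\ge t_1$, and $l_0=s$ otherwise. The output is then
$$\hat N^l_t=\min\{\hat U^l_t-\hat U^{l_0}_{k_0},\ \hat W^l_t-\hat W^{l_0}_{k_0}\}.\tag{6}$$
The estimate $\hat X_t$ is the first $l\in[0,s]$ at which the second entry of (6) does not exceed the first, or $s$ if there is no such $l$.

## IV. Performance analysis

### A. Structure of the noisy shock

The first lemma is a version of Newell's formula [7] for the noisy discrete model. Its proof uses a smooth minimum as a subsolution. The same device is used for viscous shocks in [16, Lemma 2.9].

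Let $\mathcal E$ be the event that, for all $k\le K$, the densities of $U_k$ lie in $[\mu,\varrho_{\rm c}-\mu]$, those of $W_k$ lie in $[\varrho_{\rm c}+\mu,1-\mu]$, and all $|\tilde\nu^j_k|<\mu/2$.

**Lemma 1.** *Under (A1)–(A3), $\mathbb P(\mathcal E)\ge1-K^{-2}$. There are constants $\beta,C_0>0$ and $\theta\in(0,1)$ such that the following hold on $\mathcal E$, at interior interfaces and at times up to $K$:*

*(i) $2\mu\le D^l_k-D^{l-1}_k\le1$ (also for $l=n$), and $|D^l_{k+1}-D^l_k|\le1$;*

*(ii) $(\mathcal Fe^{\beta D_k})^l\le\theta e^{\beta D^l_{k+1}}$;*

*(iii) $0\le U-N\le\beta^{-1}e^{\beta D}$ and $0\le W-N\le\beta^{-1}e^{-\beta D}$;*

*(iv) $\rho^l_k,\rho^{l+1}_k\le\varrho_{\rm c}-\mu/2$ if $D^l_k\le-C_0$, and $\rho^l_k,\rho^{l+1}_k\ge\varrho_{\rm c}+\mu/2$ if $D^l_k\ge C_0$.*

*Proof.* See Appendix A. ∎

Two consequences are used repeatedly. First, on $\mathcal E$, the value of $D$ at a detector satisfies
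$$\text{reads F}\Rightarrow D<C_0,\qquad\text{reads C}\Rightarrow D>-C_0,\qquad\text{reading has just changed}\Rightarrow|D|\le C_0+1.\tag{7}$$

Second, let $Y_m$ be a *backward walk*. It starts at an interface $l$, and at each step it moves one interface upstream with probability $a$ and otherwise stays. Write $\mathsf E$ for expectation over this walk alone, and $P_m$ for the $\mathrm{Bin}(m,a)$ mass function. By Lemma 1(ii), on $\mathcal E$,
$$\theta^{-m}\exp\big(\beta D^{Y_m}_{k-m}\big)\ \text{ is a supermartingale in }m\tag{8}$$
until the walk reaches the entrance or $m=k$.

Hoeffding's inequality and the choice of $K_0$ also give
$$\sum_{r\le Ls}P_m(r)\le e^{-a^2m/2}\le K^{-2}\qquad(m\ge K_0).\tag{9}$$

### B. Growth of the count error in unobservable modes

**Lemma 2.** *Assume (A1)–(A3), and consider a section with at least $L$ detectors upstream. For $K_0\le t'\le t\le K$ there are centered Gaussian variables $G(t',t)$, each a fixed linear function of the noise, with $G(t',t')=0$ and the following properties.*

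*(i) $\operatorname{Var}G(t',t)\le C\sigma^2V(t-t',L)$.*

*(ii) $\operatorname{Var}\big(G(t',t)-G(t',t'')\big)\le C\sigma^2\big(\sqrt s\log2L+|t-t''|/L\big)$ for $t'\le t''\le K$.*

*(iii) On $\mathcal E$, if $D^0_k\le C_0$ for all $k\in[t',t]$, then*
$$\big|\hat F^-(t',t)-(U^0_t-U^0_{t'})-G(t',t)\big|\le C .$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Assume (A1)–(A3), and consider a section with at least $L$ detectors on each side. Let $K_0\le t'<t\le K$ and $T=t-t'$, and define*
$$\varepsilon=\hat F^-(t',t)-\hat F^+(t',t)-(M_t-M_{t'}).$$
*Then for all $x>0$,*
$$\mathbb P\Big(\text{the section reads FC throughout }[t',t]\ \text{ and }\ |\varepsilon|>C+x\sigma\sqrt{V(T,L)}\Big)\le2e^{-cx^2}+K^{-2}.$$

*Proof.* Suppose that $\mathcal E$ holds and the section reads FC throughout $[t',t]$. By (7), $D^0_k<C_0$ and $D^s_k>-C_0$ on this interval. Lemma 1(iii) then gives $N^0_k=U^0_k+O(1)$ and $N^s_k=W^s_k+O(1)$.

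By Lemma 2 and its mirror image, $\varepsilon$ is within $C$ of a fixed centered Gaussian variable of variance at most $C\sigma^2V(T,L)$. The Gaussian tail bound gives the claim. ∎

### C. Tracking under switches among observable and unobservable modes

Theorem 1 concerns increments of the count. The next result bounds the error of the whole profile, with no knowledge of an earlier state.

**Theorem 2.** *Assume (A1)–(A3). With probability at least $1-K^{-1}$, the following holds for all $t\in[2K_0,K]$ and all sections with at least $L$ detectors on each side.*

*The section reads FF, CC or FC. In the first two cases put $T=0$. In the third case suppose that $k_0\ge2K_0$, and put $T=t-k_0$. Let*
$$\Delta=1+\sigma\sqrt{\Big(\sqrt s\log2L+\frac{T+s}L\Big)\log K}.$$
*Then the number of vehicles between any two interfaces $0\le l,l'\le s$ satisfies*
$$\big|(\hat N^l_t-\hat N^{l'}_t)-(N^l_t-N^{l'}_t)\big|\le C\Delta .$$
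*In the FC case, also $|\hat X_t-X_t|\le C\Delta$.*

*Proof.* We work on $\mathcal E$. By (7), a CF reading would give $2\mu s\le D^s_t-D^0_t<2C_0$, which is impossible for $s\ge s_0$.

**Step 1: Decomposition of the error of $\hat U$.** During a run of F readings that starts at $t_0$, put $e^l_k=\hat U^l_k-U^l_k+U^0_{t_0}$. Then
$$e^l_{k+1}=(\mathcal Fe_k)^l-\xi^l_k\quad(0<l\le s),\qquad 0\le e^l_{t_0}\le l .$$
By (7) and Lemma 2(iii), $e^0_k=G(t_0,k)+O(1)$. Let $\tau$ be the time at which the backward walk from $l$ hits $0$. Iterating the recursion gives
$$e^l_k=\Gamma^l_k+R^l_k+O(1),\tag{10}$$
where
$$\Gamma^l_k=\mathsf E\,G\big(t_0,\max\{k-\tau,t_0\}\big)-\sum_{m=0}^{k-t_0-1}\sum_{r=0}^{l-1}P_m(r)\,\xi^{l-r}_{k-1-m},\qquad R^l_k=\mathsf E\big[e_{t_0}^{Y_{k-t_0}};\,Y_{k-t_0}\ge1\big].$$

**Step 2: The initial term.** We claim that
$$0\le R^l_k\le C\big(1+e^{\beta D^l_k}\big)\qquad(k\ge2K_0).\tag{11}$$
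If $t_0=K_0$, then (9) gives $R^l_k\le sK^{-2}\le1$. If $t_0>K_0$, the reading changed at $t_0$. By (7) and Lemma 1(i), $D^l_{t_0}\ge2\mu l-C_0-1$. Hence $e^l_{t_0}\le l\le Ce^{\beta D^l_{t_0}}$ for $l\ge1$, and (8) gives (11).

**Step 3: The Gaussian term.** Regard $t_0$ as a deterministic parameter in the formula for $\Gamma$. The double sum has variance at most
$$\sigma^2\sum_{m\ge0}\big(\max_rP_m(r)\big)\sum_{r<s}P_m(r)\le C\sigma^2\sqrt s .$$
Here we used $\max_rP_m(r)\le C(m+1)^{-1/2}$, and $\sum_{r<s}P_m(r)\le e^{-a^2m/2}$ for $m\ge2s/a$.

Since $\mathsf E\tau\le s/a$, Lemma 2(ii) and the inequalities of Minkowski and Jensen yield
$$\operatorname{Var}\big(\Gamma^l_k-\Gamma^{l'}_{k'}\big)\le C\sigma^2\Big(\sqrt s\log2L+\frac{|k-k'|+s}L\Big).$$
There are at most $K^6$ choices of the section and of $(t_0,k,k',l,l')$. Outside an event of probability $K^{-2}$, all these differences and their mirror images are therefore at most $C\sqrt{\log K}$ standard deviations. This includes the values of $t_0$, $t_1$ and $k_0$ selected by the data.

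**Step 4: The profile.** In the FF case, $D^l_t<C_0$ throughout the section. Hence $R^l_t=O(1)$ and $N^l_t=U^l_t+O(1)$, and the claim follows from (10) and Step 3. The CC case is the mirror image.

In the FC case, the detector at $l_0$ changed its reading at $k_0$, so $|D^{l_0}_{k_0}|\le C_0+1$. Thus $R^{l_0}_{k_0}=O(1)$, and $U^{l_0}_{k_0}$ and $W^{l_0}_{k_0}$ are both within $C$ of $N^{l_0}_{k_0}$. The two entries of (6) are therefore
$$U^l_t-N^{l_0}_{k_0}+R^l_t+O(\Delta)\qquad\text{and}\qquad W^l_t-N^{l_0}_{k_0}+\tilde R^l_t+O(\Delta),\tag{12}$$
where $0\le\tilde R^l_t\le C(1+e^{-\beta D^l_t})$ by the mirror image of (11).

Both remainders are nonnegative, and the one attached to the smaller of $U^l_t$ and $W^l_t$ is bounded. Lemma 1(iii) gives $N=\min\{U,W\}+O(1)$. Consequently $\hat N^l_t=N^l_t-N^{l_0}_{k_0}+O(\Delta)$.

**Step 5: The position.** By (11) and (12), the first entry of (6) minus the second has the sign of $D^l_t$ whenever $|D^l_t|>C\Delta$. Also $D^0_t<C_0$ and $D^s_t>-C_0$. The definition of $\hat X_t$ and Lemma 1(i) then give $|D^{\hat X_t}_t|\le C\Delta$.

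There are at least $s$ cells on each side of the section, so $D_t$ changes sign and $0\le D^{X_t}_t\le1$. Since $D_t$ increases by at least $2\mu$ per cell, $|\hat X_t-X_t|\le C\Delta$. ∎

**Remark 1.** Theorem 2 places no condition on how often the readings change or how long the section stays observable. If $L\ge(T+s)/\sqrt s$, then (A3) gives $\Delta\le Cs^{1/4}\sqrt{\log2L}$.

### D. Lower bound for all estimators

The next theorem shows that both terms of (1) are necessary. The proof is a two-point argument in the manner of Le Cam. The perturbation is spread over many scales, as in Mermin–Wagner arguments.

**Theorem 3.** *There are constants $c,C_1>0$ with the following property. Assume (A1)–(A3), with $U_0$, $W_0$ and $d^\pm$ deterministic and known. Let*
$$t\le K,\qquad T=t-t'\ge2\sqrt s,\qquad t'\ge\frac{\min\{n,T^2\}}{\min\{a,b\}}.$$
*Suppose that, with probability at least $0.95$, $C_1\le X_k\le s-C_1$ for all $k\in[t',t]$.*

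*Let $\hat M$ be any function of the exact state $(N^l_{t'})_{0\le l\le s}$, of the data up to time $t$ from a fixed set of at most $L$ detectors on one side of the section, and of all such data from the other side. Then*
$$\mathbb P\Big(|\hat M-M_t|\ge c\,\sigma\sqrt{V(T,L)}\Big)\ge\frac13 .$$

*Proof.* By reflection, let the restricted side be upstream. Let $A$ be the intersection of $\mathcal E$ with the event in the hypothesis, so that $\mathbb P(A)\ge0.9$.

**Step 1: Modes on $A$.** Call $(k,l)$ a *wedge point* if $l\le1$ is interior, $0\le k\le t$, and $k-l/a\ge t'$. For $k\in[t',t]$, Lemma 1(i) gives
$$D^0_k\le-2\mu(C_1-1),\qquad D^s_k\ge2\mu C_1 .$$

At a wedge point with $m=t'-k>0$, we have $l\le-\lceil am\rceil$. A median of $\mathrm{Bin}(m,a)$ is at most $\lceil am\rceil$ [17]. The backward walk from $0$ therefore satisfies $Y_m\ge l$ with probability at least $1/2$. By (8) and the monotonicity of $D_k$, we get $e^{\beta D^l_k}\le2e^{\beta D^0_{t'}}$.

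For $C_1$ large, it follows that $D\le-C_0$ at all wedge points and that $D^{s-1}_k\ge C_0$ for $k\in[t',t]$. By Lemma 1(iv), the update (2) uses $\mathcal F$ at wedge points, and it uses $\mathcal C$ at interface $s-1$ during $[t',t]$.

**Step 2: A shift of the noise that the estimator cannot see.** Let $h^l_k$, for $l\le1$ and $0\le k\le t$, be a deterministic function such that
$$h_0=0,\qquad h^0_t=1,\qquad h^l_k=0\ \text{ if }\ k-l/a\le t'+T/2 .\tag{13}$$
Define a vector $\mathcal Sh$, indexed like the noise vector $\omega=(\xi,\nu,\tilde\nu)$, as follows.

- At interior $l\le1$ and $k<t$, its $\xi^l_k$ entry is $h^l_{k+1}-(\mathcal Fh_k)^l$.
- At the entrance and $k<t$, its $\xi^l_k$ entry is $h^l_{k+1}-h^l_k$.
- At each accessible upstream detector, its $\nu$ and $\tilde\nu$ entries are minus the changes in the measured flow and density caused by adding $h$ to $N$.
- All other entries vanish.

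Let $N'$ be the trajectory driven by $\omega'=\omega+\delta\,\mathcal Sh$, and suppose that both $\omega$ and $\omega'$ lie in $A$. We show by induction on $k\le t$ that

(a) $N'^l_k=N^l_k+\delta h^l_k$ for $l\le1$;

(b) $N'^l_k=N^l_k$ for $l\ge s-1$, and for all $l\ge1$ if $k\le t'+T/2$.

Both statements hold at $k=0$. At the entrance, (a) is immediate. At a wedge point both trajectories use $\mathcal F$, so (a) propagates by the definition of $\mathcal Sh$. At any other interior point with $l\le1$, we have $k-l/a<t'$. Since $1/a\le T/2$, the function $h$ vanishes at $(k,l)$, $(k+1,l)$ and the neighboring interfaces at time $k$. The two updates then have the same inputs, where (b) supplies interface $2$ when $l=1$.

For (b), if $k+1\le t'+T/2$, the updates at $l\ge2$ have the same inputs, and $l=1$ is covered by (a). Otherwise $k\ge t'$, so both trajectories use $\mathcal C$ at interface $s-1$. The values at $l\ge s-1$ then evolve without reference to the rest. This completes the induction.

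By (a), (b) and the shifts of $\nu$ and $\tilde\nu$, the estimator receives identical data under $\omega$ and $\omega'$. On the other hand, $M'_t=M_t+\delta$.

**Step 3: Reduction to the size of the shift.** Take $\delta=\sigma/(10\|\mathcal Sh\|_2)$. The laws of $\omega$ and $\omega'$ then differ by at most $0.05$ in total variation, so $\mathbb P(\omega\in A,\ \omega'\in A)\ge0.75$. On this event, at least one of $\omega,\omega'$ lies in $B=\{|\hat M-M_t|\ge\delta/2\}$. Hence $2\,\mathbb P(B)+0.05\ge0.75$, and $\mathbb P(B)\ge1/3$.

It remains to find $h$ satisfying (13) with $\|\mathcal Sh\|_2^2\le C/V(T,L)$.

**Step 4: Perturbations along characteristics.** Fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. For $1\le w\le T/2$ and $w\le\ell\le w^2$, put
$$\eta^l_k=H(k-l/a,\,l),\qquad H(u,l)=\chi\Big(\frac{u-t}w\Big)\,\chi\Big(\frac l\ell\Big).$$
This function satisfies (13). In particular, $\eta^l_0\ne0$ would require $|l|>at'\ge\min\{n,T^2\}$, which is impossible.

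With $u=k-l/a$, an interior $\xi$ entry of $\mathcal S\eta$ equals
$$\big[H(u+1,l)-(1-a)H(u,l)-aH(u+\tfrac1a,l)\big]+a\big[H(u+\tfrac1a,l)-H(u+\tfrac1a,l-1)\big].$$
The first-order terms in the first bracket cancel, so the entry is $O(w^{-2}+\ell^{-1})=O(1/\ell)$. At most $Cw\ell$ of these entries are nonzero. The entrance and each accessible detector contribute at most $Cw$ further entries, each of size $O(1/w)$.

If $L\le T/2$, take $w=T/2$ and $\ell=w^2/L$. Then
$$\|\mathcal S\eta\|_2^2\le C\Big(\frac w\ell+\frac{L+1}w\Big)\le\frac{CL}T.\tag{14}$$

For any $L$, let $m=\lfloor\log_2(T/\sqrt s)\rfloor\ge1$. For $0\le i<m$, let $\eta_i$ have parameters $w_i=2^i\sqrt s$ and $\ell_i=2^is$. It affects at most $C2^i$ detectors. For $i\le i'$, the bounds above give
$$|\langle\mathcal S\eta_i,\mathcal S\eta_{i'}\rangle|\le C\,\frac{w_i\ell_i}{\ell_i\ell_{i'}}+C\,\frac{2^iw_i}{w_iw_{i'}}\le\frac{C\,2^{i-i'}}{\sqrt s}.$$
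Thus $h=m^{-1}\sum_i\eta_i$ satisfies (13) and
$$\|\mathcal Sh\|_2^2\le\frac C{m\sqrt s}\le\frac C{\sqrt s\log(2+T/\sqrt s)}.\tag{15}$$
If $L\le T/2$, the better of (14) and (15) is at most $C/V(T,L)$. If $L>T/2$, then $T/L<2$ and (15) suffices. ∎

**Remark 2.** For section $j$, the choice $L=\min\{j,J-j\}$ covers every estimator, including central Kalman and particle filters. A fixed $L$ covers local Kalman filters and the zero-consensus filter of [1]. A consensus term can relay information from farther away, so for consensus filters only the first choice applies directly.

## V. Examples and computational cost

### A. Moving and standing shocks

Let $U_0$ and $W_0$ have constant densities $\rho^-$ and $\rho^+$, and let $d^-=a\rho^-$ and $d^+=b(1-\rho^+)$, all within the ranges of (A1) and (A2). Take $2\sqrt s\le T\le s^2$ and $t'=\lceil CT^2\rceil$ with $C$ large. Place the section more than $t$ cells from both ends of a road with $n=K\le s^5$, and let $\sigma^2=c/\log s$ with $c$ small.

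Inside the section, $D^l_k$ is Gaussian with mean $(\rho^+-\rho^-)(l-\bar X_k)$, where $\bar X_k$ moves at the Rankine–Hugoniot speed. By (3), its variance is at most $C\sigma^2\sum_{m<t}(m+1)^{-1/2}\le C\sigma^2s^2$. A union bound shows that the hypothesis of Theorem 3 holds whenever $\bar X_k\in[s/4,3s/4]$ throughout $[t',t]$.

This can be arranged with $T=\lfloor s/2\rfloor$ for a moving shock, and with $T=s^2$ for a standing one. Theorems 1 and 3 give the following orders for the smallest error in $M_t-M_{t'}$.

| Shock | Fixed number of detectors | $L=\lceil T/\sqrt s\rceil$, or all detectors |
|---|---|---|
| Moving, $T=\lfloor s/2\rfloor$ | $\sqrt{s/\log s}$ | $s^{1/4}$ |
| Standing, $T=s^2$ | $s/\sqrt{\log s}$ | $s^{1/4}$ |

A jammed section holds $s$ units. For the standing shock, any estimator with a fixed number of detectors is thus within a factor $O(\sqrt{\log s})$ of guessing. The relay filter attains the order of the best central estimator in both cases.

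### B. Computational complexity

Each agent runs $2I$ delay lines of $s$ cells in each direction, together with the two profiles of Section III-C. A windowed sum $\sum_k\Phi_i(k)x_k$ in (5) equals $A_t-B_t$, where $A_{t'}=B_{t'}=0$ and
$$A_{t+1}=A_t+(1-\lambda_i^{t-t'})x_t,\qquad B_{t+1}=\lambda_i\big(B_t+(1-\lambda_i^{t-t'})x_t\big).$$
An agent therefore needs $O(s\log2L)$ memory and operations per step, and sends $O(\log2L)$ numbers to each neighbor. No covariance matrix is propagated. For comparison, the local filters of [1] have cubic cost in the section size.

## VI. Conclusion and future work

Under (A1)–(A3) and the warm-up and confinement conditions of Theorems 1 and 3, the best count error in a section that holds a shock has order $\sigma\sqrt{V(T,L)}$, up to an additive constant. The squared error must grow linearly in time for a fixed set of detectors, whereas logarithmic growth is achievable when enough detectors are available. One-hop communication suffices to reach this rate, and the same filter tracks the shock across mode switches.

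The proofs rely on vehicle conservation between detectors and on the two linear branches of the triangular flux. Unmetered ramps, discharge at capacity, interacting shocks and strictly concave fluxes are not covered and remain open.

## Appendix

### A. Proof of Lemma 1

The original labels $0,\dots,n$ are used here.

**Step 1: Probability of $\mathcal E$.** Let $p^l_k=U^{l-1}_k-U^l_k$ for $l\ge1$, and $p^0_k=d^-_k/a$. Then
$$p^l_{k+1}=(1-a)p^l_k+ap^{l-1}_k+\xi^{l-1}_k-\xi^l_k .$$
Hence $p^l_k$ is a convex combination of numbers in $[2\mu,\varrho_{\rm c}-2\mu]$ plus a fixed centered Gaussian variable. The variance of this variable is at most
$$\sigma^2\sum_{m\ge0}\Big(\sum_r\big(P_m(r)-P_m(r-1)\big)^2+P_m(l-1)^2\Big)\le\sigma^2\Big(\frac1{a(1-a)}+\frac1a\Big).$$
The first part is evaluated by Parseval's identity and $1-|1-a+ae^{\mathrm ix}|^2=a(1-a)|1-e^{\mathrm ix}|^2$. The second part uses $\sum_mP_m(l-1)=1/a$.

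The field $W$ is the mirror image. A union bound over $O(K^2)$ Gaussian variables, together with (A3), gives $\mathbb P(\mathcal E)\ge1-K^{-2}$.

**Step 2: Claims (i) and (ii).** On $\mathcal E$, the spatial increment of $D$ is the density of $W$ minus that of $U$. Its time increment at an interior interface is a difference of two numbers in $[0,q_{\rm m}]$, because the noise cancels. This proves (i).

With $\gamma=(a+b)\mu$, the density bounds also give
$$\mathcal CU\ge\mathcal FU+\gamma,\quad\mathcal FW\ge\mathcal CW+\gamma,\quad\mathcal QU\ge\mathcal FU,\quad\mathcal QW\ge\mathcal CW.\tag{A.1}$$
Therefore $D_{k+1}=\mathcal FU_k-\mathcal CW_k\ge\mathcal FD_k+\gamma$. The map $\mathcal F$ averages two values of $D_k$ that differ by at most $1$, so Hoeffding's lemma yields
$$\mathcal Fe^{\beta D_k}\le e^{\beta\mathcal FD_k+\beta^2/8}\le e^{-\beta\gamma+\beta^2/8}\,e^{\beta D_{k+1}}.$$
Taking $\beta=4\gamma$ and $\theta=e^{-2\gamma^2}$ proves (ii).

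**Step 3: Claim (iii).** Since $N_{k+1}\le\mathcal FN_k+\xi_k$ at interior interfaces, induction gives $N\le U$ for $l<n$. Likewise $N\le W$ for $l>0$.

For the other direction, let $\phi(x)=\beta^{-1}\log(1+e^{\beta x})$ and
$$\Psi=-\beta^{-1}\log\big(e^{-\beta U}+e^{-\beta W}\big)=U-\phi(D)=W-\phi(-D).$$
By concavity of the logarithm and (ii),
$$\mathcal F\phi(D_k)\le\beta^{-1}\log\big(1+\mathcal Fe^{\beta D_k}\big)\le\phi(D_{k+1}).$$
Thus $\mathcal F\Psi_k+\xi_k\ge\Psi_{k+1}$, and by reflection $\mathcal C\Psi_k+\xi_k\ge\Psi_{k+1}$. The function $\Psi$ is increasing in $U$ and $W$ and commutes with adding a constant to both. The last two inequalities of (A.1) therefore give $\mathcal Q\Psi_k+\xi_k\ge\Psi_{k+1}$.

We have $\Psi\le N$ at time $0$ and at both ends of the stretch. Since the three maps preserve order, induction gives $\Psi\le N$ everywhere. Claim (iii) follows from $\phi(x)\le\beta^{-1}e^{\beta x}$.

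**Step 4: Claim (iv).** For every cell $l$, Step 3 gives
$$\rho^l_k-p^l_k=(U-N)^l_k-(U-N)^{l-1}_k\le\beta^{-1}e^{\beta D^l_k}.$$
Choose $C_0$ so that $\beta^{-1}e^{\beta(1-C_0)}\le\mu/2$. Together with (i), this proves the first half of (iv). The second half is its mirror image. ∎

### B. Proof of Lemma 2

Write $T=t-t'$ and $(\nabla x)_k=x_{k+1}-x_k$. Inner products and norms are taken over time. Let $\Phi_0$ be the indicator of $[t',t)$, let $\Phi_{I+1}=0$, and put $\psi_i=\Phi_i-\Phi_{i+1}$ for $0\le i\le I$. Then
$$\psi_i\ge0,\qquad\sum_i\psi_i=\Phi_0,\qquad\hat F^-(t',t)=\sum_i\langle\psi_i,\hat f^{(i)}\rangle .$$

**Step 1: Error identity.** Let $u^l=\nabla U^l$, and let $p^l$ be the density of $U$ as in Appendix A. At interior interfaces,
$$u^l_k=ap^l_k+\xi^l_k,\qquad p^l_{k+1}=(1-a)p^l_k+u^{l-1}_k-\xi^l_k .$$
Eliminating the density gives
$$u^l_k=\big(gu^{l-1}+(1-g)\xi^l\big)_k+a(1-a)^kp^l_0 .$$
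For $0\le q<L$, iteration over $qs$ cells yields
$$u^0=g^{qs}u^{-qs}+\sum_{r=0}^{qs-1}g^r(1-g)\xi^{-r}+\iota^q,\qquad\iota^q_k=a\sum_{r=0}^{qs-1}P_k(r)\,p^{-r}_0 .$$
By (9), $0\le\iota^q_k\le K^{-2}$ for $k\ge K_0$.

Put $B^q_k=(U-N)^{-qs}_{\max\{k,0\}}$, so that $y^{-q}=u^{-qs}+\nu^{-q}-\nabla B^q$. Substituting in (4) gives
$$\hat f^{(i)}-u^0=\zeta^{(i)}-\frac1{n_i}\sum_{q<n_i}\big(\iota^q+\nabla g^{qs}B^q\big),\tag{A.2}$$
where
$$\zeta^{(i)}=\frac1{n_i}\sum_{q<n_i}g^{qs}\nu^{-q}-\sum_{r\ge0}\alpha_i(r)\,g^r(1-g)\xi^{-r},\qquad\alpha_i(r)=\frac{\#\{q<n_i:qs>r\}}{n_i}.$$
Note that $0\le\alpha_i\le1$, that $\alpha_0=0$, and that $\alpha_i(r)=0$ for $r\ge2^{i+1}s$. Define
$$G(t',t)=\sum_i\langle\psi_i,\zeta^{(i)}\rangle .$$

**Step 2: A variance bound for general weights.** The adjoint of $g$ is a contraction in $\ell^1$ and in $\ell^\infty$. The operator $1-g$ is a one-step difference composed with a convolution of mass $1/a$. Restricting the noise to nonnegative times only decreases the variance. Expanding the variance and using $|\langle x,x'\rangle|\le\|x\|_1\|x'\|_\infty$ therefore gives
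$$\frac{\operatorname{Var}G}{\sigma^2}\le2\sum_{0\le i\le i'\le I}2^{-i'}\|\psi_i\|_1\|\psi_{i'}\|_\infty+\frac{4s}{a^2}\sum_{1\le i\le i'\le I}2^i\|\nabla\psi_i\|_1\|\nabla\psi_{i'}\|_\infty .\tag{A.3}$$
This bound holds for any finitely supported weights $\psi_i$.

**Step 3: Claims (i) and (ii).** Put $m_0=1$ and $m_i=\min\{1,T/w_i\}$ for $i\ge1$. For $1\le i\le I$, the window $\Phi_i$ vanishes at $t'$ and $t$. Between them it is the product of an increasing and a decreasing factor. Each factor lies in $[0,m_i]$ and changes by at most $1/w_i$ per step. Also, $1-\Phi_i(k)\le\lambda_i^{k-t'}+\lambda_i^{t-k}$ on $[t',t)$. Consequently,
$$\|\Phi_0-\Phi_i\|_1\le2w_i,\qquad\|\nabla\Phi_i\|_\infty\le1/w_i,\qquad\|\nabla\Phi_i\|_1\le2m_i .$$
It follows that

- $\|\psi_i\|_\infty\le m_i$ for all $i$;
- $\|\psi_i\|_1\le4w_i$ for $i<I$, and $\|\psi_I\|_1\le T$;
- $\|\nabla\psi_i\|_\infty\le2/w_i$ and $\|\nabla\psi_i\|_1\le4m_i$ for $i\ge1$.

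Since $w_i=2^i\sqrt s$, the $m_i$ are nonincreasing, and $2^I\ge L/4$, inequality (A.3) gives
$$\frac{\operatorname{Var}G}{\sigma^2}\le C\sqrt s\sum_{i\le i'}2^{i-i'}m_i+2^{1-I}T\le C\sqrt s\sum_im_i+\frac{8T}L\le C\,V(T,L).$$
This proves (i).

For (ii), apply (A.3) to the differences of the weights for $(t',t)$ and $(t',t'')$. The listed bounds hold with an extra factor $2$ and with $m_i$ replaced by $1$, except that the top level has $\ell^1$ norm at most $|t-t''|+4w_I$. The right side of (A.3) is then at most $C\big(\sqrt s\,(I+1)+|t-t''|/L\big)$.

**Step 4: Claim (iii).** The terms $\iota^q$ in (A.2) contribute at most $TK^{-2}\le1$ to $\hat F^-(t',t)$.

For the remaining terms, fix $k\in[t',t]$. Stop the backward walk from $0$ when it hits $-qs$ or after $k$ steps, whichever comes first, and call this time $\tau$. Since $k\ge K_0\ge Ls$, we have $\tau\ge qs$. Moreover $Y_\tau\ge-qs$ and $(g^{qs}B^q)_k=\mathsf E\,B^q_{k-\tau}$. Lemma 1(i), Lemma 1(iii) and (8) give
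$$0\le(g^{qs}B^q)_k\le\beta^{-1}\,\mathsf E\exp\big(\beta D^{Y_\tau}_{k-\tau}\big)\le\beta^{-1}\theta^{qs}e^{\beta D^0_k}\le C\theta^{qs}.$$

Every $\psi_i$ satisfies $\|\nabla\psi_i\|_1\le4$. Summation by parts, which involves only times in $[t',t]$, bounds the total contribution of these terms by
$$\sum_i\frac4{n_i}\sum_{q\ge0}C\theta^{qs}\le C .$$
Finally, $\sum_i\langle\psi_i,u^0\rangle=U^0_t-U^0_{t'}$, so (A.2) proves (iii). ∎
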